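# Global convergence of the bilinear constraint based ADMM for mixed Poisson–Gaussian noise removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BCA and BCA$_f$, the bilinear constraint based ADMM algorithms of Zhang, Duan, Lu, Ng and Chang for the total variation regularized infimal convolution (TV-IC) model. Their convergence theorem assumes a positive lower bound on an auxiliary sequence and shows that limit points of BCA are stationary. We prove that this bound always holds. Above an explicit penalty threshold that does not depend on the data, BCA converges from every starting point to the unique global minimizer, at a linear rate independent of the image size. For small penalties, both algorithms converge without smoothing the total variation, even when the positivity threshold $\epsilon$ of the model is zero. Finally, if the Poisson weight exceeds an absolute constant, BCA converges for every penalty and every $\epsilon\ge0$.

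## 1. Introduction

Images recorded by photon-counting devices usually carry both Poisson and Gaussian noise. The TV-IC model of Lanza et al. [3] and Calatroni et al. [4] estimates the clean image $u$ together with the photon counts $v$. It is jointly convex, but the coupling of $u$ and $v$ leads to nonlinear subproblems in primal-dual methods [3, 5] and in recent plug-and-play methods [6].

Zhang et al. [1] avoided these subproblems by writing $u=vw$ and applying the alternating direction method of multipliers (ADMM). This gives BCA and its fully split variant BCA$_f$. Their main result [1, Theorem 1] concerns BCA with penalty $\alpha$, Poisson weight $\lambda_2$ and the constraint $v\ge\epsilon>0$. It assumes that $w_i^k\ge c>0$ for all $i,k$, and that
$$\alpha>\max\{\sqrt2\lambda_2/(c^2\epsilon),\ \lambda_2(1/c-1)^2\}.$$
It concludes that the iterates are bounded, their successive differences vanish, and their limit points are stationary. Since $c$ depends on $\alpha$, the theorem does not exhibit an admissible penalty. Three questions were left open in [1]: removing the assumption on $w^k$, allowing $\epsilon=0$, and analyzing BCA$_f$.

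The journal version [2] treats BCA$_f$ after replacing the total variation by a Huber function. Chen et al. [7] prove convergence of a different, proximal algorithm. The results on multiaffine ADMM of Gao et al. [8] and Chao et al. [9] need a block that enters the constraint linearly and has a Lipschitz differentiable objective. They do not apply here, because the only linear block is $u$, which carries the total variation.

We give convergence theorems in all three open directions, for the unmodified iterations.

- For $\epsilon>0$, the assumption on $w^k$ holds for every $\alpha>0$. BCA converges linearly to the global minimizer if $\alpha>2(\lambda_2+2+\sqrt2)^2/(\lambda_2\epsilon)$, and also whenever [1, Theorem 1] applies (Theorem 1).
- For all model parameters, including $\epsilon=0$, BCA and BCA$_f$ converge to the minimizer when $\alpha$ is small (Theorem 2).
- If $\lambda_2$ exceeds an absolute constant, BCA needs no condition on $\alpha$ or $\epsilon$ (Theorem 3).

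Theorem 1 combines the sufficient decrease method [1, 10] with an error bound in the manner of Luo and Tseng [11]. The other two theorems adapt the Douglas–Rachford estimates for convex ADMM [12, 13]. Covering all penalties by a descent argument and a distance argument is an idea of Lin, Ma and Zhang [14], who used it for a linearly constrained three-block problem. We also view the iteration as a dissipative feedback system, as in [15, 16]. The new ingredients are the pixelwise estimates in Lemmas 3.2–3.4 and 3.7.

Section 2 recalls the model and the algorithms. Section 3 contains the convergence analysis, and Section 4 states what remains open.

## 2. Review of TV-IC Model and BCA

Products, quotients, inequalities and functions of vectors are taken element-wise.

### 2.1. Review of TV-IC Model

Let $f\in\mathbb R^n$, $\lambda_1,\lambda_2>0$ and $\epsilon\ge0$. The model is
$$\min_{u\ge0,\ v\ge\epsilon}\ H(u,v)=\frac{\lambda_1}2\|f-v\|^2+\lambda_2\sum_i\Big(u_i+v_i\ln\frac{v_i}{u_i}-v_i\Big)+\mathrm{TV}(u).\tag{2.1}$$
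Here $v_i\ln(v_i/u_i)$ is $0$ if $v_i=0$ and $+\infty$ if $u_i=0<v_i$. The regularizer is $\mathrm{TV}(u)=\sum_i|\nabla u_i|$, where $|\cdot|$ is the Euclidean norm and $\nabla$ is the two-dimensional forward difference operator with Neumann or periodic boundary conditions.

TV is a seminorm that vanishes on constants and does not increase under truncation. Its value at a coordinate unit vector is at most
$$M:=2+\sqrt2,$$
with equality at interior pixels. Hence $\|\nabla^Ty\|_\infty\le M$ whenever all $|y_i|\le1$. We also have $\|\nabla^T\nabla u\|_\infty\le8\|u\|_\infty$.

### 2.2. Review of BCA and BCA$_f$

For $v\ge\epsilon$ and $w>0$, let
$$L_\alpha=\frac{\lambda_1}2\|f-v\|^2+\lambda_2\langle\mathbf 1,u-v\ln w-v\rangle+\mathrm{TV}(u)+\langle\Lambda,vw-u\rangle+\frac\alpha2\|vw-u\|^2 .$$
Iteration $k$ of BCA minimizes $L_\alpha$ exactly in $u$, $v$ and $w$, in this order, and sets $\Lambda^k=\Lambda^{k-1}+\alpha(v^kw^k-u^k)$. For $v^k>0$, optimality in $w$ reads $\Lambda^kw^k=\lambda_2\mathbf 1$ [1, Lemma 3.1]. The last two updates are therefore
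$$\Lambda^k=\tfrac12\Big(\Lambda^{k-1}-\alpha u^k+\sqrt{(\Lambda^{k-1}-\alpha u^k)^2+4\alpha\lambda_2v^k}\Big),\qquad w^k=\lambda_2/\Lambda^k.\tag{2.2}$$
We use (2.2) for $\epsilon=0$ as well. If $v_i^k=0$, every $w_i>0$ solves the subproblem, and (2.2) selects one provided that $\Lambda_i^k>0$. We call the iteration *well defined* if $\Lambda^k>0$ for all $k\ge1$. This is automatic for $\epsilon>0$.

BCA$_f$ replaces $\mathrm{TV}(u)$ in $L_\alpha$ by
$$\sum_i|p_i|+\langle\Lambda_p,p-\nabla u\rangle+\frac{\alpha_p}2\|p-\nabla u\|^2 .$$
It minimizes in $u,v,w,p$, updates $\Lambda$, and sets $\Lambda_p^k=\Lambda_p^{k-1}+\alpha_p(p^k-\nabla u^k)$. For this algorithm, our $\alpha$ is called $\alpha_w$ in [1].

The *standard start* is that of [1] with $v^0$ made feasible:
$$v^0=\max(f,\epsilon),\qquad w^0=\mathbf 1,\qquad\Lambda^0=0,\qquad p^0=\Lambda_p^0=0.$$
Replacing $\Lambda^0$ by $\lambda_2\mathbf 1$ adds a constant to $u^1$ and changes no other iterate. We make this replacement in the proofs.

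## 3. Convergence Analysis

### 3.1. Reformulation

Multiply $u,v,f,p$ by $\alpha/\lambda_2$, divide the multipliers by $\lambda_2$, and put
$$\kappa=\lambda_1/\alpha,\qquad\beta=\alpha\epsilon/\lambda_2,\qquad\rho=\alpha_p/\alpha,\qquad P=1+M/\lambda_2,$$
$$G(v)=\tfrac\kappa2\|f-v\|^2,\qquad h(p)=\lambda_2^{-1}\sum_i|p_i|,\qquad R(u)=\langle\mathbf 1,u\rangle+h(\nabla u).$$
Up to a positive factor, $L_\alpha$ becomes
$$R(u)+G(v)-\langle v,\ln w+\mathbf 1\rangle+\langle\Lambda,vw-u\rangle+\tfrac12\|vw-u\|^2,\qquad v\ge\beta.$$
**Theorems are stated in the original variables. Lemmas and proofs use the scaled ones.**

We assume $v^0\ge\beta$ and $\Lambda^0w^0=\mathbf 1$. For $\epsilon>0$, any start has these properties after one iteration. Write $\Delta x^k=x^k-x^{k-1}$, and let $z^0=v^0/\Lambda^0$ and $z^k=u^k+\Delta\Lambda^k$. By (2.2), $z^k\ge0$ and $z^k\Lambda^k=v^k$. Define
$$
\begin{aligned}
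&\xi^k=\ln\Lambda^k,&&d^k=z^{k-1}-u^k,&&\pi^k=\Lambda^{k-1}+d^k,\\
&r^k=\Delta\Lambda^k/\Lambda^{k-1},&&F^k=v^k/\Lambda^{k-1}-u^k,&&q^k=\Lambda^{k-1}+F^k,\\
&s^k=F^k/\Lambda^{k-1},&&\ell^k=\xi^{k-1}+s^k,&&e^k=\ell^k-\xi^k.
\end{aligned}
$$
Direct substitution gives
$$\Delta z^k=\Lambda^k-\pi^k,\qquad s^k=r^k\Big(1+\frac{z^k}{\Lambda^{k-1}}\Big),\qquad\Delta v^k=\Lambda^{k-1}(F^k-d^k).\tag{3.1}$$
The optimality condition of the $v$-subproblem is
$$\ell^k=\kappa(f-v^k)+\nu^k,\qquad\nu^k\ge0,\qquad\nu^k(v^k-\beta)=0.\tag{3.2}$$
Choose $\ell^0$ satisfying (3.2), with $\ell^0=0$ for the standard start. Put $e^0=\ell^0-\xi^0$ and $q^0=\Lambda^0(1+e^0)$.

For BCA, the $u$-subproblem gives
$$\pi^k\in\partial R(u^k),\qquad\text{hence}\quad2-P\le\pi^k\le P.\tag{3.3}$$
For BCA$_f$, put $y^k=-\Lambda_p^k$ and $\tau^k=y^k+\rho p^k$. Then
$$y^k\in\partial h(p^k),\qquad\tau^k=y^{k-1}+\rho\nabla u^k,\qquad\pi^k=\mathbf 1+\nabla^T(y^{k-1}+\Delta\tau^k).\tag{3.4}$$
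In both algorithms the pixels interact only through $\pi^k$. Each pixel can thus be studied as a scalar recursion with *input* $\pi_i^k$.

**Lemma 3.1.** *Problem (2.1) has a unique minimizer $(u^*,v^*)$, and there is $\Lambda^*>0$ with*
$$\Lambda^*\in\partial R(u^*),\qquad v^*=u^*\Lambda^*=\max(\beta,\ f-\kappa^{-1}\ln\Lambda^*).\tag{3.5}$$
*Suppose that $v^k$ and $\xi^k$ are bounded, $d^k\to0$, $s^k\to0$, and, for BCA$_f$, $\Delta\tau^k\to0$. Then $(u^k,v^k)\to(u^*,v^*)$. If $\beta>0$, then also $\Lambda^k\to\Lambda^*$.*

*Proof.* The function $\varphi(\Lambda)=\min_{v\ge\beta}\{G(v)+\langle v,\ln\Lambda\rangle\}$ is differentiable for $\Lambda>0$, with gradient $\max(\beta,f-\kappa^{-1}\ln\Lambda)/\Lambda$. On bounded sets it tends to $-\infty$ as any $\Lambda_i\to0$. The set $\partial R(0)$ is compact, convex and contains $\mathbf 1$, so $\varphi$ has a maximizer $\Lambda^*$ on its positive part. Since $R$ is the support function of $\partial R(0)$, first-order optimality gives (3.5), with $u^*$ the gradient of $\varphi$ at $\Lambda^*$.

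Take any solution of (3.5). We have $v\ln(v/u)-v\ge v\ln\Lambda^*-\Lambda^*u$, with equality exactly when $v=\Lambda^*u$. Thus
$$H(u,v)\ge[R(u)-\langle\Lambda^*,u\rangle]+G(v)+\langle v,\ln\Lambda^*\rangle\ge\varphi(\Lambda^*),$$
and equality holds throughout exactly at $(u^*,v^*)$.

Under the further hypotheses, $\Delta\Lambda^k$, $u^k-z^k$, $\pi^k-\Lambda^k$ and $e^k$ tend to zero. For BCA$_f$, so does $\nabla u^k-p^{k-1}=\Delta\tau^k/\rho$. By (3.2)–(3.4) and the closedness of subdifferentials, every limit point solves (3.5). If $\beta>0$, then $\Lambda^*=v^*/u^*$ is unique as well. ∎

We regard the solution as a constant trajectory, with $z^*=u^*$, $w^*=1/\Lambda^*$, $\pi^*=\Lambda^*$ and $\ell^*=\xi^*$. For BCA$_f$ we take $p^*=\nabla u^*$ and $y^*\in\partial h(p^*)$ with $\Lambda^*=\mathbf 1+\nabla^Ty^*$.

A hat denotes the difference of two trajectories. The second one, marked by a prime, is the solution unless stated otherwise. We have the identity
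$$\hat\Lambda\hat z=\hat\xi\hat v-v\big(\exp(-\hat\xi)-1+\hat\xi\big)-v'\big(\exp\hat\xi-1-\hat\xi\big).$$
Since $v,v'\ge\beta$, and $\hat\ell\hat v\le-\kappa\hat v^2$ by (3.2), it follows that
$$\hat\Lambda\hat z\ \le\ \hat\xi\hat v-\beta\hat\xi^2\ \le\ -\kappa\hat v^2-\hat e\hat v-\beta\hat\xi^2\ \le\ \hat e^2/(4\kappa).\tag{3.6}$$

**Lemma 3.2.** *Consider one pixel with arbitrary inputs.*

1. *$s^k$ lies between $e^{k-1}$ and $d^k/\Lambda^{k-1}$, and $\Lambda^k$ lies between $\Lambda^{k-1}$ and $q^k$. Moreover, $q^k\ge\min(\pi^k,q^{k-1})$.*
2. *If $\Lambda^0,q^0,\exp\ell^0,\pi^1,\dots,\pi^N\in[a,b]$ with $a>0$, then the first $N$ steps are well defined, and $\xi^k,\ell^k\in[\ln a,\ \ln a+b/a-1]$ for $k\le N$.*

*Proof.* (1) By (3.1) and (3.2),
$$(\Lambda^{k-1})^2(s^k-e^{k-1})(s^k-d^k/\Lambda^{k-1})=\Delta\ell^k\,\Delta v^k\le0.$$
This is the first claim. The second follows from the middle identity in (3.1). The first claim also gives $q^k\ge\min\{\pi^k,\Lambda^{k-1}(1+e^{k-1})\}$. Finally, for $j\ge1$,
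$$\Lambda^j(1+e^j)\ge\Lambda^{j-1}(1+r^j)(1+s^j-r^j)=q^j+\Lambda^{j-1}r^j(s^j-r^j)\ge q^j.$$

(2) By induction, (1) gives $q^k,\Lambda^k\ge a$, and so $\ell^k\ge\ln q^k\ge\ln a$. It also gives
$$\ell^k\le\max\{\ell^{k-1},\ \xi^{k-1}-1+b/\Lambda^{k-1}\},\qquad\xi^k\le\max(\xi^{k-1},\ell^k).$$
The function $\ln x-1+b/x$ decreases on $[a,b]$ and is at most $\ln x$ for $x\ge b$. The upper bounds follow by induction. ∎

### 3.2. BCA with a large penalty

In this subsection $\beta>0$. The letter $K$ denotes constants that depend only on $\kappa,\beta,P$ and a bound for the maximum norms of $f,v^0,\xi^0$. They do not depend on $n$. We first bound the iterates, then prove sufficient decrease, and finally derive an error bound.

**Lemma 3.3.** *For every penalty, BCA satisfies $\Lambda_i^k\le\max\{\Lambda_i^0,P,\exp(\kappa f_i)\}$ and $K^{-1}\le\Lambda^k,z^k,v^k\le K$.*

*Proof.* Fix a pixel and suppose $\Lambda^k>\Lambda^{k-1}$. If $v^k>\beta$, then
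$$\xi^k\le\xi^{k-1}+r^k\le\ell^k\le\kappa f.$$
If $v^k=\beta$, then $z^k<z^{k-1}$, so $\Lambda^k<\pi^k\le P$. This proves the first claim. Let $\bar\Lambda$ be the largest of these bounds over all pixels.

Next let $\eta=\min(1/2,\kappa/16)$. We claim that there is $Z\le K$ such that
$$z^k\ge Z\quad\Longrightarrow\quad\Lambda^k\le\max\{1/2,\ (1-\eta)\Lambda^{k-1}\}.\tag{3.7}$$
Suppose $z^k>2\beta$, $\Lambda^k>1/2$ and $r^k>-\eta$. Then $\nu^k=0$, and (3.1)–(3.2) give
$$z^k(r^k+\kappa\Lambda^{k-1}\Lambda^k)=\Lambda^{k-1}(\kappa f-\xi^{k-1})-\Delta\Lambda^k\le K.$$
Either $r^k\ge1$ or $\Lambda^{k-1}>1/4$. In both cases the bracket on the left is at least $\eta$. Hence $z^k\le K$, which proves (3.7).

Choose an integer $J\ge1$ with $(1-\eta)^J\bar\Lambda\le1/2$, and put $Z'=\max(Z,\|z^0\|_\infty)+J(\bar\Lambda+P)$. Since $\Delta z^k\le\bar\Lambda+P$, a pixel with $z_i^k>Z'$ has stayed above $Z$ for the last $J$ steps. It therefore has $\Lambda_i^k\le1/2$.

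The vector $u^k$ minimizes $h(\nabla u)+\frac12\|u-(z^{k-1}+\Lambda^{k-1}-\mathbf 1)\|^2$. Truncation shows that $u_i^k+1\le\max_j(z_j^{k-1}+\Lambda_j^{k-1})$. So if $z_i^k>Z'$, then
$$z_i^k+\Lambda_i^k=u_i^k+2\Lambda_i^k-\Lambda_i^{k-1}\le\max_j(z_j^{k-1}+\Lambda_j^{k-1}).$$
By induction, $z^k+\Lambda^k\le Z'+\bar\Lambda$. The remaining bounds follow from $z^k\Lambda^k=v^k\ge\beta$. ∎

**Lemma 3.4.** *If $\beta>2P^2$, there is $k_0\le K$ such that $z^k\ge\frac54\Lambda^{k-1}$ for all $k\ge k_0$.*

*Proof.* Fix a pixel. If $z^k<2P$, then $\Delta z^k\ge\beta/(2P)-P>0$. Thus $z^k\ge2P$ from some index at most $K$ onward.

If $q^k<-P$, Lemma 3.2 and (3.3) imply $q^j<-P$ for all $j\le k$. Then $\Delta v^j=\Lambda^{j-1}(q^j-\pi^j)\le-2\Lambda^{j-1}$ for $1\le j\le k$, and Lemma 3.3 forces $k\le K$.

For a suitable $k_0\le K$ and all $k\ge k_0$, we therefore have $z^k\ge2P$, $q^k\ge-P$ and
$$z^k=z^{k-2}+\Lambda^{k-1}+\Lambda^k-\pi^{k-1}-\pi^k\ge\Lambda^{k-1}+\Lambda^k.$$
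Suppose $z^k<\frac54\Lambda^{k-1}$. Then $x:=\Lambda^k/\Lambda^{k-1}<\frac14$ and $\Lambda^{k-1}>\frac85P$. By (3.1),
$$q^k\le\Lambda^{k-1}[1-(1-x)(2+x)]\le-\tfrac{11}{16}\Lambda^{k-1}<-P,$$
a contradiction. ∎

**Lemma 3.5.** *Let $\Psi^k=R(u^k)+G(v^k)+\langle v^k,\xi^k\rangle-\langle\Lambda^k,u^k\rangle$ and $\Phi^k=\Psi^k+\frac16\|F^k\|^2$. If $z^k\ge\frac54\Lambda^{k-1}$ for all $k\ge k_0\ge1$, then*
$$\Phi^{k-1}-\Phi^k\ge\tfrac1{27}\|d^k\|^2+\tfrac1{72}\|F^k\|^2\qquad(k>k_0).$$

*Proof.* By convexity, (3.2) and (3.3),
$$\Delta\Psi^k\le\langle d^k,\Delta u^k\rangle-\langle s^k,\Delta v^k\rangle+\langle v^k,\Delta\xi^k\rangle-\langle u^k,\Delta\Lambda^k\rangle.$$
Here $\Delta u^k=\Delta\Lambda^{k-1}-d^k$ and $s^k\Delta v^k=F^k(F^k-d^k)$. Since $\Delta\xi^k\le r^k$, the last two terms add up to at most $\langle F^k,\Delta\Lambda^k\rangle$. The hypothesis gives $|\Delta\Lambda^k|\le\frac49|F^k|$. Hence
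$$\Delta\Psi^k\le-\|d^k\|^2-\tfrac59\|F^k\|^2+\|d^k\|\big(\|F^k\|+\tfrac49\|F^{k-1}\|\big).$$
Applying $xy\le\frac23x^2+\frac38y^2$ to both products proves the claim. ∎

**Theorem 1.** *Let $\epsilon>0$, and run BCA from any start with $w^0>0$.*

1. *For every $\alpha>0$, the iterates are bounded and*
$$w_i^k\ge\min\Big\{w_i^1,\ \frac{\lambda_2}{\lambda_2+M},\ \exp\Big(-\frac{\lambda_1f_i}{\lambda_2}\Big)\Big\}\qquad(k\ge1).$$
*In particular, $c:=\inf_{k\ge1,\,i}w_i^k$ is positive.*

2. *Suppose that*
$$\alpha>\frac{2(\lambda_2+M)^2}{\lambda_2\epsilon}\qquad\text{or}\qquad\alpha\ge\frac{5\lambda_2}{4c^2\epsilon}.$$
*Then there are $K>0$ and $\theta\in(0,1)$ such that, for all $k\ge1$,*
$$\|(u^k,v^k,w^k,\Lambda^k)-(u^*,v^*,w^*,\Lambda^*)\|\le K\sqrt n\,\theta^k.\tag{3.8}$$
*Both constants depend only on $\lambda_1,\lambda_2,\alpha,\epsilon$ and a bound for the maximum norms of $f,v^0,\ln w^0,\Lambda^0$.*

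*Proof.* Take the first iterate as the new start. Its maximum norm is controlled by the stated quantities, because $v^0w^0+\Lambda^0-u^1\in\partial R(u^1)$ and the other updates act pixelwise. Part (1) is then Lemma 3.3.

The hypothesis of Lemma 3.5 holds under either condition in (2). Under the first, this is Lemma 3.4. Under the second, $z^k/\Lambda^{k-1}=v^kw^kw^{k-1}\ge\beta c^2\ge\frac54$. Since $\Phi^k$ is bounded, $Y_k:=\|d^k\|+\|F^k\|\to0$. By Lemma 3.1 the iterates converge to the solution, which inherits the bounds of Lemma 3.3.

Put $X_k=\|\hat v^k\|+\|\hat\xi^k\|$. Those bounds give
$$\|\hat\Lambda^k\|+\|\hat z^k\|\le KX_k,\qquad\|e^k\|+\|\pi^k-\Lambda^k\|+\|u^k-z^k\|\le KY_k.$$
By the monotonicity of $\partial R$ and (3.6),
$$0\le\langle\hat\pi^k,\hat u^k\rangle\le-\kappa\|\hat v^k\|^2-\beta\|\hat\xi^k\|^2+K(X_kY_k+Y_k^2).$$
This yields the error bound $X_k\le KY_k$. Omitting the index $k$, we also have
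$$
\begin{aligned}
\Psi-\Psi^*={}&[R(u)-R(u^*)-\langle\Lambda^*,\hat u\rangle]+[G(v)-G(v^*)+\langle\xi^*,\hat v\rangle]\\
&+\langle v,\exp(-\hat\xi)-1+\hat\xi\rangle+\langle\hat\Lambda,\Delta\Lambda\rangle.
\end{aligned}
$$
By convexity, the two brackets lie in $[0,\langle\hat\pi,\hat u\rangle]$ and $[0,-\langle\hat\ell,\hat v\rangle]$ respectively. Hence $|\Phi^k-\Psi^*|\le KY_k^2\le Kn$. With Lemma 3.5, $\Phi^k$ decreases to $\Psi^*$ for $k\ge k_0$, and
$$0\le\Phi^k-\Psi^*\le KY_k^2\le K(\Phi^{k-1}-\Phi^k)\qquad(k>k_0).$$
So $\Phi^k-\Psi^*$ contracts by the factor $K/(1+K)$ at each step. The same geometric decay follows for $Y_k^2$ and $X_k^2$, which proves (3.8). ∎

Since $5/4<\sqrt2$, the second condition covers every case of [1, Theorem 1]. The first can be checked before running the algorithm, and it involves neither $f$, $\lambda_1$, $n$ nor the start.

### 3.3. BCA and BCA$_f$ with a small penalty

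The descent argument needs $\epsilon>0$ and does not control $\Lambda_p$. We now estimate distances instead. Let
$$t^k=\Lambda^k-z^k\quad\text{for BCA},\qquad t^k=(\Lambda^k-z^k,\ \tau^k/\sqrt\rho)\quad\text{for BCA}_f.$$
The first block of $\Delta t^k$ is $d^k$.

**Lemma 3.6.** *Any two trajectories of the same algorithm satisfy*
$$\|\hat t^k\|^2-\|\hat t^{k-1}\|^2+\|\Delta\hat t^k\|^2\le2\langle\hat\Lambda^{k-1},\hat z^{k-1}\rangle.\tag{3.9}$$
*Each trajectory satisfies*
$$\langle t^k,\Delta t^k\rangle\le\langle\mathbf 1,v^{k-1}-u^k\rangle.\tag{3.10}$$
*For BCA$_f$ with $k=1$ we require $y^0\in\partial h(p^0)$, which holds for the standard start.*

*Proof.* The first block contributes
$$\langle\Lambda^{k-1}-u^k,\ z^{k-1}-u^k\rangle=\langle\Lambda^{k-1},z^{k-1}\rangle-\langle\pi^k,u^k\rangle$$
to $\langle t^k,\Delta t^k\rangle$. For BCA$_f$, by (3.4), the second block contributes
$$\langle\pi^k-\mathbf 1,u^k\rangle-\langle y^{k-1},p^{k-1}\rangle.$$
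Now (3.10) follows from $\langle\pi^k,u^k\rangle=R(u^k)$ for BCA, and from $\langle y^{k-1},p^{k-1}\rangle\ge0$ for BCA$_f$.

The same identities hold for differences, with $\hat\pi^k$ in place of both $\pi^k$ and $\pi^k-\mathbf 1$. The left side of (3.9) equals $2\langle\hat t^k,\Delta\hat t^k\rangle$. Monotonicity of $\partial R$, or of $\partial h$, gives (3.9). ∎

**Theorem 2.** *Fix $f$ and $\lambda_1,\lambda_2,\alpha_p,\bar\epsilon>0$. There is $\alpha_0>0$ with the following property. For all $\alpha\in(0,\alpha_0]$ and $\epsilon\in[0,\bar\epsilon]$, both BCA and BCA$_f$ with the standard start are well defined, and $(u^k,v^k)\to(u^*,v^*)$.*

*Proof.* Let $\alpha\le\min(1,\alpha_p)$. In this proof $K$ depends only on the fixed quantities, including $n$. After scaling,
$$\|f\|+\beta+\kappa^{-1}+\|z^0\|+\|u^*\|\le K\alpha.$$
The bound on $u^*$ follows from $H(u^*,v^*)\le H(v^0,v^0)$ in the original variables. Since $\rho\ge1$ and $\sqrt\rho\,\alpha\le K$, we get $\|t^0\|+\|t^*\|\le K$. Comparing $u^1$ with $0$ in the first $u$-subproblem gives $\|\Delta t^1\|\le\|z^0\|\le K\alpha$ for both algorithms.

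We prove by induction on $N$ that the first $N$ steps are well defined and that
$$\max_{k\le N}\|e^k\|_\infty\le\alpha,\qquad\sum_{k\le N}\|e^k\|^2\le\alpha.\tag{3.11}$$
This holds for $N=0$, since $e^0=0$. Assume it for $N$. Sum (3.9) and use (3.6), comparing the trajectory first with the solution and then with its own shift by one step. For $1\le k\le N+1$ this gives
$$\|t^k\|^2+\sum_{j=1}^k\|\Delta t^j\|^2\le K,\qquad\|\Delta t^k\|^2\le\|\Delta t^1\|^2+\frac{2\alpha}\kappa\le K\alpha^2.\tag{3.12}$$

Let $k\le N$. By (3.10) and $u^{k+1}=z^k-d^{k+1}$, we have $\langle\mathbf 1,z^k-v^k\rangle\le K\alpha$. At pixels with $\Lambda^k<1/2$, we have $v^k\le z^k/2$. At the other pixels $\ell^k\ge-2$, so (3.2) gives $v^k\le\max(\beta,f+2/\kappa)\le K\alpha$. Therefore $z^k\le K\alpha$. It follows from (3.12) that $\Lambda^k\le K$ and $v^k\le K\alpha$, and then
$$\xi^k\ge\kappa(f-v^k)-1\ge-K.$$

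For $1\le k\le N+1$, Lemma 3.2 now gives
$$|r^k|\le|s^k|\le|e^{k-1}|+K|d^k|\le K\alpha.$$
For small $\alpha$, it follows that $\Lambda^{N+1}>0$ and $z^k=z^{k-1}+\Delta\Lambda^k-d^k\le K\alpha$. Thus
$$|e^k|=\big|r^kz^k/\Lambda^{k-1}+r^k-\ln(1+r^k)\big|\le K\alpha\,(|e^{k-1}|+|d^k|).$$
By (3.11) and (3.12), both left sides of (3.11) at stage $N+1$ are at most $K\alpha^2$. As $K$ is independent of $N$, the induction closes for small $\alpha$.

Consequently $\Delta t^k$, $e^k$ and $s^k$ tend to zero, while $v^k$ and $\xi^k$ stay bounded. Lemma 3.1 completes the proof. ∎

### 3.4. Arbitrary penalties

For general $\alpha$, the last bound in (3.6) is too weak. We bound the sum of the right sides of (3.9) over $k$ instead. The smallness constant $\delta$ below must be independent of $\kappa$ and of the brightness of the pixel.

**Lemma 3.7.** *There is an absolute constant $\delta\in(0,1/100)$ with the following property. Consider one pixel with arbitrary inputs. Suppose that $\beta\le\frac32(\Lambda^*)^2$ and that, for all $k\ge0$,*
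$$|\hat\xi^k|\le\delta,\qquad|\hat\ell^k|\le\delta,\qquad|d^{k+1}|\le\delta\Lambda^*.$$
*Then, for every $N\ge1$,*
$$\sum_{k=0}^N\hat\Lambda^k\hat z^k\le\frac{15}{32}\sum_{k=1}^N(d^k)^2-\frac\beta{16}\sum_{k=1}^N(\hat\xi^k)^2+B,$$
*where $B=K(|\hat\xi^0|^2+|\hat\ell^0|^2+|\hat\xi^N|+|\hat\ell^N|)$. The constant $K$ depends only on $\kappa$ and a bound for $v^*$ and $|\xi^*|$.*

*Proof.* Divide $\Lambda,z,d,F$ by $\Lambda^*$, divide $v,\beta,\kappa^{-1}$ by $(\Lambda^*)^2$, and subtract $\xi^*$ from $\xi$ and $\ell$. We may thus assume $\Lambda^*=1$, $\hat\xi=\xi$, $\hat\ell=\ell$ and $\beta\le\frac32$.

In this proof iteration indices are subscripts, and unmarked sums run over $1\le k\le N$. The constants $C$ and those in $O(\cdot)$ are absolute, and $\delta$ is small in terms of them. The constant in $B$ may change from line to line.

Put $b_k=(v_k-\beta)+(v^*-\beta)$, so that $|\hat v_k|\le b_k$. Complementarity in (3.2) gives
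$$\ell_k=-\kappa\hat v_k+\hat\nu_k,\qquad\hat\nu_k\hat v_k=-|\hat\nu_k|b_k,\qquad\kappa|\hat v_k|+|\hat\nu_k|=|\ell_k|\le\delta.\tag{3.13}$$
Define
$$Q=\xi_0^2+\ell_0^2+\sum\big(\tfrac12d_k^2+\beta\xi_k^2+|\hat\nu_k|b_k\big),$$
$$\omega_k=|s_k|+|d_k|+\sqrt\beta\,|\xi_{k-1}|,\qquad I=\{1\le k\le N:\ b_{k-1}\le1\}.$$
By (3.1), $|\Delta b_k|=|\Delta v_k|\le C\omega_k\le C\delta$. For $k\notin I$, we therefore have $\omega_k\le C\delta b_{k-1}$ and $b_k\ge\frac12$.

*Step 1: a linear recursion with a slowly varying coefficient.* Define $\mu_0=v_0/\Lambda_0^2$ and
$$1+\mu_k=\frac{r_k}{\ln(1+r_k)}\Big(1+\frac{z_k}{\Lambda_{k-1}}\Big),$$
where the quotient is $1$ if $r_k=0$. Then $s_k=(1+\mu_k)\Delta\xi_k$, that is,
$$\xi_k+\mu_k\Delta\xi_k=\ell_k.\tag{3.14}$$
Since $|r_k|(1+z_k/\Lambda_{k-1})=|s_k|$, we have
$$\mu_k=v_k/\Lambda_k^2+O(|s_k|)=v_k/\Lambda_{k-1}^2+O(|s_k|).$$
Using the second form for $\mu_k$ and the first for $\mu_{k-1}$, we obtain
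$$-C\delta\le\mu_k\le K,\qquad|\Delta\mu_k|\le C\delta,\qquad|\mu_k-\beta|\le C(b_{k-1}+\omega_k).\tag{3.15}$$

Lemma 3.2 gives $s_k^2\le e_{k-1}^2+2d_k^2$, so $\sum(s_k^2-e_k^2)\le CQ$. Since $e_k=\mu_ks_k/(1+\mu_k)$, every summand is nonnegative. For $k\in I$ we have $\mu_k\le C$, so the summand is at least $s_k^2/C$. Hence
$$\sum_{k\in I}\omega_k^2\le CQ.\tag{3.16}$$

*Step 2: splitting the recursion.* For any sequence $x_k$ and any $\gamma\in[0,\frac32]$,
$$(x_k+\mu_k\Delta x_k)(x_k+\gamma\Delta x_k)=x_k^2+\frac{\mu_k+\gamma}2(x_k^2-x_{k-1}^2)+\Big(\frac{\mu_k+\gamma}2+\mu_k\gamma\Big)(\Delta x_k)^2.$$
Summation by parts and (3.15) give
$$\sum(x_k+\mu_k\Delta x_k)(x_k+\gamma\Delta x_k)\ge\tfrac12\sum x_k^2-Kx_0^2.\tag{3.17}$$
Write $\xi=\zeta+\sigma$, where $\zeta_0=\xi_0$, $\sigma_0=0$ and
$$\zeta_k+\mu_k\Delta\zeta_k=-\kappa\hat v_k,\qquad\sigma_k+\mu_k\Delta\sigma_k=\hat\nu_k.$$
Thus $\sigma$ is the part of $\xi$ caused by the constraint $v\ge\beta$. It satisfies
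$$(1+\mu_k)|\sigma_k|\le|\mu_k||\sigma_{k-1}|+|\hat\nu_k|,\tag{3.18}$$
and so $|\sigma_k|\le2\delta$ by induction.

By (3.17) with $\gamma=0$, we have $\sum\sigma_k^2\le4\sum\hat\nu_k^2$. For $k\in I$, $\beta\hat\nu_k^2\le\beta\ell_k^2\le C\omega_k^2$. For $k\notin I$, $\beta\hat\nu_k^2\le C|\hat\nu_k|b_k$. Therefore
$$\beta\sum\sigma_k^2\le CQ.\tag{3.19}$$

*Step 3: the bound $W:=\sum|\sigma_k|b_k\le CQ$.* Let $1_I$ be the indicator of $I$. By (3.15),
$$|\mu_k|b_k\le|\mu_k|b_{k-1}+|\mu_k||\Delta v_k|\le(\mu_{k-1}+C\delta)b_{k-1}+C\,1_I(k)(\beta\omega_k+\omega_k^2).$$
Multiply (3.18) by $b_k$ and sum. The terms containing $\mu_k$ telescope, and
$$(1-C\delta)W\le Q+C\sum_{k\in I}|\sigma_{k-1}|(\beta\omega_k+\omega_k^2)\le CQ$$
by (3.16) and (3.19).

*Step 4: conclusion.* Write $\sum\xi_k\hat v_k=S_1+S_2+S_3$, where
$$S_1=\sum(\zeta_k+\beta\Delta\zeta_k)\hat v_k,\qquad S_2=\sum(\sigma_k+\beta\Delta\sigma_k)\hat v_k,\qquad S_3=-\beta\sum\hat v_k\Delta\xi_k.$$
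By (3.17) with $\gamma=\beta$, we have $S_1\le B$.

For $S_2$, put $a_k=(\mu_k-\beta)\hat v_k$, so that $S_2=\sum\hat\nu_k\hat v_k-\sum a_k\Delta\sigma_k$. By (3.15),
$$|\Delta a_k|\le|\Delta\mu_k|b_{k-1}+|\mu_k-\beta||\Delta v_k|\le C\delta b_{k-1}+C\,1_I(k)\,\omega_k^2.$$
Sum by parts and use $|\sigma_k|\le2\delta$, (3.16) and Step 3. This gives
$$S_2\le-\sum|\hat\nu_k|b_k+C\delta Q+B.$$

For $S_3$, summation by parts gives $S_3\le\beta\sum\xi_{k-1}\Delta v_k+B$. By (3.1),
$$\Delta v_k=m_k\Delta\xi_k-\Lambda_{k-1}d_k,\qquad m_k:=\Lambda_{k-1}^2(1+\mu_k)=1+v_k+O(\delta).$$
Thus $m_k>0$ and $|\Delta m_k|\le C\delta$. Since $\xi_{k-1}\Delta\xi_k\le\frac12(\xi_k^2-\xi_{k-1}^2)$, a further summation by parts gives
$$\beta\sum m_k\xi_{k-1}\Delta\xi_k\le C\delta Q+B.$$
Also $\Lambda_{k-1}\sqrt{\beta/2}\le\frac78$, so
$$\beta\Lambda_{k-1}|\xi_{k-1}d_k|\le\tfrac78\big(\tfrac12d_k^2+\beta\xi_{k-1}^2\big).$$

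Choose $\delta$ so that the terms $C\delta Q$ total at most $Q/16$. Then
$$\sum\xi_k\hat v_k\le\tfrac{15}{16}\sum\big(\tfrac12d_k^2+\beta\xi_k^2\big)+B.$$
The first inequality in (3.6) finishes the proof, since the term $k=0$ is at most $B$ by (3.13). ∎

**Theorem 3.** *There is an absolute constant $\lambda_*$ such that the following hold for every $n$, $f$ and $\lambda_1>0$.*

1. *If $\lambda_2\ge\lambda_*$, then for every $\alpha>0$ and every $\epsilon\ge0$, BCA with the standard start is well defined and $(u^k,v^k)\to(u^*,v^*)$. If $\epsilon>0$, the linear estimate (3.8) holds.*
2. *Let $\lambda_2\ge\lambda_*$, $0\le\alpha\epsilon\le\frac43\lambda_2$ and $\alpha_p\le\alpha/100$. Run BCA$_f$ from the standard start with $p^0$ replaced by $\nabla v^0$. Then it is well defined and $(u^k,v^k)\to(u^*,v^*)$.*
3. *For any $\lambda_2>0$, if $\epsilon>0$ and $\alpha\epsilon\|w^*\|_\infty^2\le\frac32\lambda_2$, then BCA converges linearly to the solution from every start sufficiently close to it.*

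*Proof.* We first show that the hypotheses of Lemma 3.7, at every pixel, imply convergence. Sum (3.9) over $j<k\le N+1$, with $j\ge1$ for BCA$_f$, and apply Lemma 3.7 from index $j$. We obtain
$$\sum_{k=j+1}^N\Big(\frac{\|\Delta t^k\|^2}{32}+\frac{\beta\|\hat\xi^k\|^2}{16}\Big)\le\frac12\|\hat t^j\|^2+K\big(\|\hat\xi^j\|^2+\|\hat\ell^j\|^2+\|\hat\xi^N\|_1+\|\hat\ell^N\|_1\big).\tag{3.20}$$
The right side is bounded in $N$, so $\Delta t^k\to0$. By (3.15), $|e^k|\le\theta_0|s^k|$ for some $\theta_0<1$. Lemma 3.2 then gives $s^k\to0$, and Lemma 3.1 gives convergence.

For BCA with $\beta>0$, we have $\hat\xi^N,\hat\ell^N\to0$ and $\|\hat t^j\|\le K(\|\hat\xi^j\|+\|\hat\ell^j\|)$. Hence
$$T_j:=\sum_{k>j}\|\hat\xi^k\|^2\le K(\|\hat\xi^j\|^2+\|\hat\ell^j\|^2).\tag{3.21}$$
By (3.13) and (3.14),
$$\kappa|\hat v^j|\le|\hat\ell^j|\le K(|\hat\xi^j|+|\hat\xi^{j-1}|).\tag{3.22}$$
Thus $T_j\le K(T_{j-2}-T_j)$ for $j\ge2$, and $T_0\le Kn$. This proves linear convergence.

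It remains to verify the hypotheses. Put $\eta=\delta/4$ and $\lambda_*=7M/\eta$.

(1) Here $|\pi^k-1|\le\eta$ and $|\Lambda^*-1|\le\eta$. By Lemma 3.2 with $[a,b]=[1-\eta,1+\eta]$, the iteration is well defined and
$$|\xi^k|,|\ell^k|\le\tfrac32\eta,\qquad|\Lambda^k-1|\le2\eta,\qquad|d^k|\le3\eta.\tag{3.23}$$
If $\beta\ge\frac43$, then $\beta c^2\ge\frac43(1+2\eta)^{-2}\ge\frac54$, and Theorem 1 applies. If $\beta\le\frac43$, then $\beta\le\frac32(\Lambda_i^*)^2$, and the hypotheses of Lemma 3.7 hold. By (3.5), the constants in (3.21) and (3.22) do not depend on $n$, so (3.8) follows for $\epsilon>0$.

(2) As in (1), it suffices to show $\|\pi^k-\mathbf 1\|_\infty\le\eta$ for all $k$. The choice of $p^0$ gives $u^1=v^0$ and $\pi^1=\mathbf 1$. For $k\ge2$, (3.4) gives
$$\pi^k-\mathbf 1=\nabla^T(2y^{k-1}-y^{k-2})+\rho\nabla^T\nabla\Delta u^k,\qquad\Delta u^k=2\Lambda^{k-1}-\Lambda^{k-2}-\pi^k.$$
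If the bound holds before step $k$, so does (3.23). Then
$$\|\pi^k-\mathbf 1\|_\infty\le\tfrac37\eta+\tfrac8{100}\big(6\eta+\|\pi^k-\mathbf 1\|_\infty\big),$$
which closes the induction.

(3) Discard the first two iterations. By continuity, $\hat\xi^0$ and $\hat\ell^0$ are as small as we wish. We show by induction that $|\pi^k/\Lambda^*-1|\le\eta$ for all $k$. Lemma 3.2 then supplies the hypotheses of Lemma 3.7.

Suppose the bound holds for $1\le k\le N$. Continue the pixel recursions with the artificial input $\pi^k=\Lambda^*$ for $k>N$. Lemma 3.7 applies to the continued sequence. So does (3.9), whose proof uses only $\langle\hat\pi^k,\hat u^k\rangle\ge0$.

By (3.20), $d^k=\Lambda^*-\Lambda^{k-1}\to0$, so $\hat\xi^k,\hat\ell^k\to0$ along the continued sequence. Hence (3.21) holds with $j=0$ and a constant independent of $N$. With (3.22), this gives
$$\|\hat v^N\|+\|\hat\xi^N\|\le K(\|\hat\xi^0\|+\|\hat\ell^0\|).$$
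The true input $\pi^{N+1}$ is a continuous function of $(v^N,\Lambda^N)$ that equals $\Lambda^*$ at the solution. The induction therefore closes if the start is close enough. ∎

**Remark 3.8.** Some lower bound on $\lambda_2$ is necessary in Theorem 3(1). Let $\epsilon=0$ and $\lambda_2<M$, and fix any $\alpha>0$. In scaled variables, take $f_i<0$ at one interior pixel and $f_j=A$ at all others.

By (3.3), $u^1-v^0$ stays bounded as $A\to\infty$. Thus $u^1/A$ tends to $\mathbf 1$ minus the $i$th unit vector. Since $\pi^1\in\partial R(u^1/A)$, it follows that $\pi_i^1\to1-M/\lambda_2<0$. For large $A$ we therefore have $\Lambda_i^0-u_i^1=\pi_i^1<0$.

Making $f_i$ sufficiently negative leaves $u^1$ unchanged and forces $v_i^1=0$. Then (2.2) gives $\Lambda_i^1=0$, and $w_i^1$ is undefined. Hence $\lambda_*\ge2+\sqrt2$.

## 4. Conclusion

The lower bound on $w^k$ assumed in [1] holds automatically. Above an explicit penalty threshold, BCA converges linearly to the global minimizer of the TV-IC model. For small penalties, BCA and BCA$_f$ converge with the exact total variation and any $\epsilon\ge0$. For $\lambda_2\ge\lambda_*$, BCA needs no restriction on the penalty.

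We have not proved global convergence when $\lambda_2<\lambda_*$ and $\alpha$ lies between the ranges of Theorems 1 and 2. There we have only the boundedness in Theorem 1(1) and the local result in Theorem 3(3). We have not computed $\lambda_*$, and the value produced by the proof is far above the lower bound $2+\sqrt2$. The best value of $\lambda_*$, convergence rates for BCA$_f$ and for $\epsilon=0$, and inexact solution of the $u$-subproblem remain open.
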